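\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}[proposition]

\begin{document}

\title{A Short Proof of the Welfare Guarantee for Online Electric Vehicle Admission Control with Small Demands}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Tucker and Alizadeh use exponential prices to admit electric vehicles to solar-equipped parking facilities. They state that the resulting welfare is within a logarithmic factor $\alpha_1$ of the offline optimum when individual demands are small, without quantifying ``small''. We prove this bound with one comparison and one telescoping sum, and no duality. We keep their prices, their constant $\alpha_1$ and their valuation bounds, including the implicit requirement that the lower bound exceed the grid price. We offer only schedules that fit the remaining capacity, and we require each demand to be below an explicit fraction of capacity. This fraction depends on $\alpha_1$, on the spread of the valuations, and on the ratio of solar to grid capacity, which must be finite. Smallness relative to $1/\alpha_1$ alone does not suffice. The price jumps when solar energy runs out, and we give instances on which the stated bound fails for this reason. Adding a floor to the solar price removes this obstruction.
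\end{abstract}

\section*{Notation}
\noindent
\begin{tabular}{ll}
$j,\ n$ & Indices of resources and of users\\
$K_j,\ s_j,\ \pi_j$ & Capacity, free supply and unit cost of resource $j$\\
$L_j,\ U_j$ & Valuation bounds for resource $j$\\
$R$ & Size parameter of the system\\
$(v,d)$ & Value and demand vector of an option\\
$\delta$ & Largest ratio of a demand to the corresponding capacity\\
$\Lambda,\ \gamma$ & Spread of the valuations; largest ratio of solar to grid capacity\\
$p_j,\ w_j$ & Price and exponential markup of resource $j$\\
$b_j,\ a_j,\ a$ & Initial markup; growth rate of the markup; largest growth rate\\
$\eta$ & Bound on the factor by which one reservation raises a markup\\
$\rho$ & Largest price jump, relative to the least value per unit of energy\\
$W,\ W^*$ & Online welfare and optimal offline welfare
\end{tabular}

\section{Introduction}

A parking facility that takes charging reservations from electric vehicles must answer each request before it sees the next. If it accepts too freely, early users take the cables and energy that later users value more. Tucker and Alizadeh \cite{TA}, extending \cite{TFA}, address this with the mechanism \textsc{OnlineParkNCharge}. Its prices grow exponentially with the reserved load and are discounted while solar energy remains. Their main result \cite[Prop.~1]{TA} states that these prices are $\alpha_1$-competitive when demands are small, where $\alpha_1$ is the logarithm given in \eqref{alpha} below.

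The argument in \cite{TA} forms a Fenchel dual, checks a differential inequality on each of the two branches of the electricity price, and then invokes a lemma and a theorem of Zhang et al.\ \cite{Zhang}. It does not account for the discontinuity between the branches. As we show, that discontinuity can invalidate the bound, so the small-demand hypothesis has to be quantified with some care.

Earlier work offers several ways to analyze exponential prices. Awerbuch, Azar and Plotkin \cite{AAP} bound the growth of an exponential potential by the value of the accepted requests. Bartal, Gonen and Nisan \cite{BGN} apply such prices to combinatorial auctions. Blum et al.\ \cite[Lemma~2.1]{BGMS} allow production costs. They compare each buyer's purchase with her offline bundle, and reduce the guarantee, up to an additive loss, to a comparison of price and cost curves. Papers \cite{HK,Tan} treat convex costs by primal-dual methods. For vehicle charging with linear costs, \cite{Bost} uses a primal-dual argument for one class of instances and a separate argument for the rest. Paper \cite{AEG} gives a compact analysis by linear programming duality for reservations without supply costs. We know of no proof in the literature that handles the discontinuous price of \cite{TA}.

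Our proof takes its telescoping sum from \cite{AAP} and its comparison of options from \cite{BGN,BGMS}; neither device is new. The simplification comes from an observation about \cite{TA}. Its lower valuation bounds are defined with a factor $R$, the size of the system, in the denominator. As a result, the electricity cost, the solar price and the initial prices each amount to only $O(1/R)$ of a user's value. It is then enough to follow one exponential per resource. No dual program, conjugate function, differential inequality or outside theorem is needed, and no additive loss appears.

Our results hold in the model of Section~\ref{model}, where the grid price is below the lower valuation bound and only options that fit are offered. They are as follows.
\begin{enumerate}
\item We prove $W^*\le\alpha_1W$ for the whole mechanism, with its prices unchanged, whenever the grid capacities are positive and
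\[
\delta\le\min\{1/(10\alpha_1),\ (10\Lambda)^{-(1+\gamma)}\}.
\]
This is \cite[Prop.~1]{TA} with an explicit meaning for ``small''. It follows from a general bound, Proposition~\ref{main}.
\item If ``small'' means only that $\delta\alpha_1$ is close to zero, then \cite[Prop.~1]{TA} is false (Proposition~\ref{counter}). No proof can cover that reading.
\item With a floor on the solar price, the bound $\alpha_1$ holds for all amounts of solar energy, provided $\delta\alpha_1\le1/10$ and the spread of the valuations per cable is at most $R$ (Corollary~\ref{floor}).
\item Under the conditions of Corollary~\ref{source}, with demands measured against the initially forecast capacities, the same proof gives the guarantee for solar forecasts whose proof is omitted in \cite{TA} (Proposition~\ref{forecast}).
\end{enumerate}

Section~\ref{model} sets up the reservation problem. Section~\ref{mech} recalls the prices and proves the guarantees. Section~\ref{eval} evaluates the mechanism on instances that exploit the price jump.

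\section{System Model}\label{model}

\subsection{Resources and User Characteristics}

We use the model of \cite{TA}, with a single index for all resources. Facility $l$ has $M_l$ chargers, each with $C_l$ cables and an energy limit $E_l$ per time slot. In slot $t$ the facility has $s_l(t)$ units of free solar energy and can buy up to $G_l(t)$ more at unit price $\pi_l(t)$. Put
\[
R=\sum_l (M_lC_l+M_lE_l+1).
\]
Resources are of three kinds, and all capacities $K_j$ are taken to be positive.
\begin{center}
\begin{tabular}{llcccc}
Kind & One for each & $K_j$ & $s_j$ & $\pi_j$ & $L_j,\ U_j$\\ \hline
Cable & charger and slot & $C_l$ & $0$ & $0$ & $L_c,\ U_c$\\
Energy & charger and slot & $E_l$ & $0$ & $0$ & $L_g,\ U_g$\\
Procurement & facility and slot & $s_l(t)+G_l(t)$ & $s_l(t)$ & $\pi_l(t)$ & $L_g,\ U_g$
\end{tabular}
\end{center}

Users $n=1,\dots,N$ arrive in arbitrary order, each with finitely many options. An option is a pair $(v,d)$ consisting of a value and a nonnegative demand vector. It reserves one cable in each slot of the stay, together with the energy and procurement for a charging schedule. Rejection is represented by the null option $(0,0)$, which every user has. We write $\delta$ for the maximum of $d_j/K_j$ over all options and resources.

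The definitions of the valuation bounds in \cite[(16a), (16b)]{TA} imply that every option satisfies
\begin{equation}\label{val}
R\sum_{j\text{ of one kind}}L_jd_j\le v\quad\text{for each kind},
\qquad\qquad
v\le U_jd_j\quad\text{whenever }d_j>0.
\end{equation}
Thus the spreads $\Lambda_c=U_c/(RL_c)$ and $\Lambda_g=U_g/(RL_g)$ are at least $1$. With the bounds of \cite{TA}, the factor $R$ cancels and the spreads depend only on the users. Let $\Lambda=\max\{\Lambda_c,\Lambda_g\}$.

We assume $0\le\pi_j<L_j$. This is implicit in \cite{TA}, where $\alpha_1$ involves the logarithm of $(U_g-\pi_j)/(L_g-\pi_j)$. It is a strong assumption: by \eqref{val}, each user values energy at more than $R$ times the grid price. Our proof relies on this factor $R$, and we claim nothing for a model without it.

\subsection{Offline Problem}

An allocation gives each user $n$ an option $(v_n,d_n)$. It is feasible if every load $y_j=\sum_n d_{nj}$ is at most $K_j$. Its welfare is
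\[
\sum_n v_n-\sum_j\pi_j\max\{y_j-s_j,0\}.
\]
We write $W^*$ for the largest welfare of a feasible allocation.

\subsection{Admission and Allocation Decisions}

Let $y_{nj}$ be the load of resource $j$ just before user $n$ arrives. An option \emph{fits} if $y_{nj}+d_j\le K_j$ for all $j$. Among the options that fit, the mechanism assigns one that maximizes the utility
\[
v-\sum_j d_j\,p_j(y_{nj}).
\]
It rejects the user if no option has positive utility. We write $u_n\ge0$ for the resulting utility and $W$ for the final welfare.

We read the ``feasible'' options in line~6 of the algorithm of \cite{TA} as those that fit. Nothing is lost by this convention. A run without the test either violates a capacity, or is also a valid run with the test.

\section{Online Allocation Mechanism}\label{mech}

\subsection{Marginal Prices}

For each resource define
\[
b_j=\frac{L_j-\pi_j}{2R},\qquad
a_j=\ln\frac{U_j-\pi_j}{b_j},\qquad
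w_j(y)=b_je^{a_jy/K_j}.
\]
The markup $w_j$ increases from $w_j(0)=b_j$ to $w_j(K_j)=U_j-\pi_j$. The prices \cite[(15), (17)]{TA} for all three kinds are
\begin{equation}\label{price}
p_j(y)=
\begin{cases}
\dfrac{L_j}{2R}\Big(\dfrac{2R\pi_j}{L_j}\Big)^{y/s_j}, & y<s_j,\\[8pt]
\pi_j+w_j(y), & y\ge s_j,
\end{cases}
\end{equation}
and the ratio stated in \cite[Prop.~1]{TA} is
\begin{equation}\label{alpha}
\alpha_1=2\max_{j\text{ procurement}}a_j
=2\max_{l,t}\ \ln\frac{2R\,(U_g-\pi_l(t))}{L_g-\pi_l(t)}.
\end{equation}
Since $U_j\ge L_j>\pi_j\ge0$, we have
\begin{equation}\label{alow}
a_j\ge\ln(2RU_j/L_j)\ge\ln(2R^2),
\end{equation}
and the first inequality is an equality when $\pi_j=0$.

At $y=s_j>0$ the price jumps from $\pi_j$ to $\pi_j+w_j(s_j)$. Put
\[
\rho=\max_{j:\,s_j>0}\frac{w_j(s_j)}{RL_g},\qquad
a=\max_j a_j,\qquad
\eta=e^{a\delta},
\]
with $\rho=0$ if there is no solar energy. Every option satisfies $w_j(y+d_j)\le\eta\,w_j(y)$.

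The only property of the prices that we need is
\begin{equation}\label{sandwich}
w_j(y)-\rho RL_g\mathbf 1[s_j>0]\ \le\ p_j(y)\ \le\ \pi_j+w_j(y).
\end{equation}
For $y\ge s_j$ this is immediate. For $y<s_j$ the left side is at most zero. The price there is a weighted geometric mean of $L_j/(2R)$ and $\pi_j$, both of which are at most $\pi_j+b_j$.

\subsection{Performance Guarantees}

\begin{proposition}\label{main}
If $R>4$ and $a\delta\le1$, then for every arrival sequence
\[
W^*\le\frac{(1+\rho)\,\eta^2a}{1-4/R}\;W.
\]
\end{proposition}

\begin{proof}
Let user $n$ receive $(v_n,d_n)$ online and $(v_n^*,d_n^*)$ in an optimal allocation. Put $V=\sum_nv_n$ and $V^*=\sum_nv_n^*$. Let $w_{nj}=w_j(y_{nj})$, and let $\bar w_j=w_{N+1,j}$ be the final markup.

\emph{Comparison.} Every user satisfies
\begin{equation}\label{compare}
v_n^*\le u_n+\sum_j d^*_{nj}\,(\pi_j+\eta\,w_{nj}).
\end{equation}
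If her offline option fits when she arrives, this follows from the choice of $u_n$ and the upper bound in \eqref{sandwich}. If it overflows some resource $j$, then $d^*_{nj}>0$ and $\eta\,w_{nj}\ge w_j(K_j)=U_j-\pi_j$. The $j$th term alone is then at least $v_n^*$, by \eqref{val}.

Since $\eta\le2R$, we have $\pi_j+\eta b_j\le L_j$, and hence $\pi_j+\eta\,w_{nj}\le L_j+\eta(\bar w_j-b_j)$. Sum \eqref{compare} over $n$, using $\sum_jL_jd^*_{nj}\le3v_n^*/R$ and $\sum_nd^*_{nj}\le K_j$:
\begin{equation}\label{opt}
(1-3/R)\,V^*\le\sum_nu_n+\eta\sum_jK_j(\bar w_j-b_j).
\end{equation}

\emph{Telescoping.} The inequality $1-e^{-x}\le x$ gives
\begin{equation}\label{step}
K_j(w_{n+1,j}-w_{nj})\le a_jd_{nj}w_{n+1,j}\le a_j\eta\,d_{nj}w_{nj}.
\end{equation}
User $n$ pays $v_n-u_n$, so the lower bound in \eqref{sandwich} and \eqref{val} give $\sum_jd_{nj}w_{nj}\le v_n-u_n+\rho v_n$. Summing \eqref{step} over $n$ and $j$ therefore yields
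\begin{equation}\label{tele}
\sum_jK_j(\bar w_j-b_j)\le a\eta\Big((1+\rho)V-\sum_nu_n\Big).
\end{equation}

As $\eta^2a\ge1$, inequalities \eqref{opt} and \eqref{tele} give $(1-3/R)V^*\le(1+\rho)\eta^2aV$. The online electricity cost is at most $\sum_{n,j}\pi_jd_{nj}\le V/R$, by \eqref{val} for the procurement kind. Thus $W\ge(1-1/R)V$, while $W^*\le V^*$. Finally, $(1-3/R)(1-1/R)\ge1-4/R$.
\end{proof}

To obtain the constant $\alpha_1$, it remains to insert numbers.

\begin{corollary}[{\cite[Prop.~1]{TA}, with smallness quantified}]\label{source}
We have $W^*\le\alpha_1W$ whenever
\[
\text{\rm(i) }\ \delta\alpha_1\le\tfrac1{10},\qquad
\text{\rm(ii) }\ \Lambda_c\le R,\qquad
\text{\rm(iii) }\ \rho\le\tfrac1{10}.
\]
If all $G_l(t)>0$ and $\gamma=\max_{l,t}s_l(t)/G_l(t)$, then all three conditions follow from
\begin{equation}\label{small}
\delta\le\min\big\{1/(10\alpha_1),\ (10\Lambda)^{-(1+\gamma)}\big\}.
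\end{equation}
\end{corollary}

\begin{proof}
We may assume that some option is not null. It reserves a whole cable, so $\delta\ge1/C_l\ge1/R$ for some $l$. By (i) and \eqref{alow}, $R\ge10\alpha_1\ge20\ln(2R^2)$. Since $R\ge2$, this gives first $R>41$ and then $R>160$.

Energy and procurement resources have $a_j\le\alpha_1/2$. By (ii), cables have
\[
a_j=\ln(2R^2\Lambda_c)\le\tfrac32\ln(2R^2)\le\tfrac34\alpha_1.
\]
Hence $a\le\frac34\alpha_1$ and $a\delta\le0.075$. The ratio in Proposition~\ref{main} is at most
\[
\frac{1.1\,e^{0.15}}{0.975}\cdot\frac34\,\alpha_1<\alpha_1.
\]

Now assume \eqref{small}. Then (i) holds, and $R\ge1/\delta\ge(10\Lambda)^{1+\gamma}$ gives (ii). For a procurement resource let $\sigma=s_j/K_j$, so that $1-\sigma\ge1/(1+\gamma)$. Since $w_j(s_j)=b_j^{1-\sigma}(U_g-\pi_j)^\sigma$,
\begin{equation}\label{jump}
\frac{w_j(s_j)}{RL_g}\le\frac{(2R^2\Lambda_g)^\sigma}{2R^2}\le\Lambda R^{-1/(1+\gamma)}\le\frac1{10}.
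\end{equation}
This is (iii).
\end{proof}

Suppose that all capacities are scaled by $k$, while the demands, $\Lambda$ and the ratios $\pi_j/L_j$ stay fixed. Then $\gamma$ is unchanged, $\delta=O(1/k)$ and $\alpha_1=O(\ln k)$, so \eqref{small} holds for large $k$.

Condition (ii) is needed in our proof only because we bound the whole mechanism, whereas $\alpha_1$ contains no cable valuations. If procurement is the only resource sold, Proposition~\ref{main} holds as written with $a=\alpha_1/2$. The further assumption $R\ge\lceil eL_g/(2\max\pi_l(t))\rceil$ of \cite{TA} is never used.

Condition (iii) can be removed by changing the price on the solar branch alone.

\begin{corollary}\label{floor}
If each $p_j$ is replaced by $\max\{p_j,w_j\}$, then Proposition~\ref{main} holds with $\rho$ replaced by $0$. In particular, {\rm(i)} and {\rm(ii)} alone imply $W^*\le\alpha_1W$.
\end{corollary}

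\begin{proof}
The new price satisfies \eqref{sandwich} with $0$ in place of $\rho$.
\end{proof}

We turn to the forecast setting of \cite[Prop.~2]{TA}. Initially it is known only that $\underline s_j\le s_j\le\overline s_j$. User $n$ is served using a lower estimate $s_{nj}\in[\underline s_j,s_j]$ that is nondecreasing in $n$. Both the prices and the test for fitting use $s_{nj}$ and $K_{nj}=s_{nj}+G_l(t)$ in place of $s_j$ and $K_j$. Assume $\underline s_j+G_l(t)>0$, and put
\[
\kappa_j=\frac{\overline s_j+G_l(t)}{\underline s_j+G_l(t)},\qquad
\hat\alpha_3=2\max_{j\text{ procurement}}\kappa_ja_j.
\]
For the other two kinds put $K_{nj}=K_j$ and $\kappa_j=1$. The number $\hat\alpha_3$ is at most the ratio $\alpha_3$ stated in \cite{TA}.

\begin{proposition}\label{forecast}
Suppose that {\rm(i)--(iii)} hold, where procurement demands are measured against $\underline s_j+G_l(t)$ in the definition of $\delta$, and $\rho$ is computed from the true $s_j$. Then the mechanism using forecasts satisfies $W^*\le\hat\alpha_3W$.
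\end{proposition}

\begin{proof}
Put $w_{nj}=b_je^{a_jy_{nj}/K_{nj}}$ and $\bar w_j=\max_nw_{nj}$. The jump increases with the solar estimate, so \eqref{sandwich} holds for the price and markup seen by each user. The derivation of \eqref{opt} is unchanged.

Fix $j$ and choose $n$ with $w_{nj}=\bar w_j$. Apply \eqref{step} to the fixed function $b_je^{a_jy/K_{nj}}$ along the loads $y_{1j},\dots,y_{nj}$. Since $K_{ij}\le K_{nj}$ for $i<n$,
\[
K_{nj}(\bar w_j-b_j)\le a_j\eta\sum_{i<n}d_{ij}\,b_je^{a_jy_{ij}/K_{nj}}\le a_j\eta\sum_id_{ij}w_{ij}.
\]
As $K_j\le\kappa_jK_{nj}$, inequality \eqref{tele} holds with $\max_j\kappa_ja_j$ in place of $a$. This maximum is at most $\frac34\hat\alpha_3$, because $\alpha_1\le\hat\alpha_3$. We conclude as in Proposition~\ref{main} and Corollary~\ref{source}.
\end{proof}

\section{Worst-Case Evaluation}\label{eval}

\subsection{Instances That Exploit the Price Jump}

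When the load reaches $s_j$, the dual objective of \cite{TA} rises by $K_jw_j(s_j)$. A differential inequality checked on each branch does not pay for this increase. The following instances show that the loss in welfare is real.

\begin{proposition}\label{counter}
Let $k\ge1$ be an integer, $R=8k+1$ and $1\le z\le R/2$. There is an instance with this value of $R$, satisfying $R\ge\lceil eL_g/(2\max\pi_l(t))\rceil$, in which
\[
\delta=\frac1{2k},\qquad \gamma=1,\qquad \Lambda_c=z,\qquad \Lambda_g=4R^2z^2,\qquad \rho\le z,\qquad \alpha_1\le2\ln(4R^6),
\]
and the prices \eqref{price} give
\[
\frac{W^*}{W}\ge\frac{k}{k+1}\,z.
\]
\end{proposition}

\begin{proof}
Take one slot, one facility and one charger, with $C=E=4k$, $s=G=k$ and $\pi=1/(2R)$. Each user has one non-null option, which takes one cable. The users arrive in this order:
\begin{itemize}
\item $k$ users with value $1$ and energy request $1$;
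\item $k$ users with value $z$ and energy request $1$;
\item one user with value $1$ and energy request $(2Rz)^{-2}$.
\end{itemize}
The last user serves only to attain $U_g$. The definitions of \cite{TA} give exactly
\[
L_c=L_g=1/R,\qquad U_c=z,\qquad U_g=4R^2z^2\le R^4.
\]
In particular $\lceil eL_g/(2\pi)\rceil=3\le R$. The procurement resource has $b=1/(4R^2)$, so $\alpha_1\le2\ln(4R^6)$. Its jump is
\[
\rho=w(s)=\sqrt{b(U_g-\pi)}=\sqrt{z^2-b\pi}\in[z-\pi,\,z].
\]

Each of the first $k$ users finds the cables and the charger less than a quarter full. Each of these two prices is therefore at most $(2R^6)^{1/4}/(2R^2)\le R^{-1/2}$, and the procurement price is at most $\pi$. Since $R\ge9$, the total is below $1$, and all $k$ users are admitted.

The solar energy is now exhausted, and the procurement price is $\pi+w(s)\ge z$. The next $k$ users are all rejected, so $W\le k+1$. Offline, those users can be served from solar energy at no cost, so $W^*\ge kz$.
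\end{proof}

Every option fits in this run, so the example does not depend on our convention about capacities. The same bounds hold if only procurement is priced.

\subsection{Comparison with the Guarantee}

Take $z=R/2$. As $k\to\infty$, we have $\delta\alpha_1^q\to0$ for every fixed $q$, and (ii) holds throughout. Yet $W^*/W\ge R/4$, while $\alpha_1=O(\ln R)$. For example, $k=1000$ gives
\[
\delta=0.0005,\qquad \alpha_1<111,\qquad W^*/W>3996.
\]
Conditions (i) and (ii) hold here, so condition (iii) cannot be deleted from Corollary~\ref{source}.

The threshold is also close to the right one. Suppose (i) and (ii) hold and $s_l(t)\le G_l(t)$ for all $l,t$. By the first inequality in \eqref{jump}, the bound $\alpha_1$ holds when $\Lambda_g\le R^2/50$. On the other hand, take $z=3\ln(4R^6)$ and $k$ large in Proposition~\ref{counter}. The bound then fails with $\rho=O(\ln R)$ and $\Lambda_g=O(R^2\ln^2R)$.

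\section{Conclusion}

Under the valuation bounds of Tucker and Alizadeh, the welfare guarantee for \textsc{OnlineParkNCharge} follows from the comparison \eqref{compare} and the telescoping sum \eqref{tele}. Their ratio $\alpha_1$ holds for their own prices once demands satisfy \eqref{small}, or more generally under conditions (i)--(iii). It can fail if demands are small only relative to $1/\alpha_1$, because the price jumps at the end of the solar supply. Flooring the solar price at the markup restores the ratio under (i) and (ii) alone.

\end{document}
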